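# Learning Class-Probability Trees in Fixed Dimensions: Being Frugal is Hard if Sparse LPN is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many examples a polynomial-time algorithm needs to learn a $k$-node linear decision tree in $\mathbb{R}^d$, for fixed $d$. Each leaf carries a class probability, and the labels are drawn exactly as the tree prescribes. With unlimited time, $O(k\log k/\varepsilon^2)$ examples give excess error $\varepsilon$.

We assume that sparse noisy linear equations (sparse LPN) are hard over prime fields of polylogarithmic size. We then show that, for every sufficiently large $d$ and some $\varepsilon=1/\mathrm{polylog}\,k$, a polynomial-time learner needs $k^{\Omega(d/\log d)}$ examples, whatever form its classifier takes. For statistical-query algorithms we prove a corresponding bound unconditionally, with constant $\varepsilon$ and with leaves that are either pure or fair coins. A standard greedy method uses $k^{O(d)}\mathrm{poly}(1/\varepsilon)$ examples, so our exponent is tight up to a factor of $O(\log d)$. The case of noise-free labels remains open.

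## 1 Introduction

A *linear decision tree* sends a point of $\mathbb{R}^d$ to a leaf by a sequence of hyperplane tests. Its size is its number of internal nodes. In a *class-probability tree* [8, 21], each leaf also specifies the probabilities of the two labels $\pm1$. We record these as the expected label, so that the tree computes a function $F:\mathbb{R}^d\to[-1,1]$.

A distribution on examples $(x,y)$ is *generated* by the tree if $\mathbb{E}[y\mid x]=F(x)$. The distribution of $x$ is arbitrary. The best possible classifier is then the sign of $F$, and its error is $\mathrm{opt}=(1-\mathbb{E}|F|)/2$.

A *learner* is given $k$, $\varepsilon$, and independent examples generated by a tree with at most $k$ nodes. With probability at least $2/3$ it must return a classifier of error at most $\mathrm{opt}+\varepsilon$. The classifier may be a tree, a forest, a neural network, or any other program. The learner is *efficient* if both it and its classifier run in time polynomial in $k$, $1/\varepsilon$, and the length of the input. The degree of this polynomial may depend arbitrarily on $d$.

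Trees with $k$ nodes label $m$ points in $m^{O(dk)}$ ways, so for fixed $d$ their VC-dimension is $O(k\log k)$. Hence $O(k\log k/\varepsilon^2)$ examples suffice for anyone who can find the $k$-node tree that best fits a sample. Goodrich, Mirelli, Orletsky, and Salowe [17] proved that finding it is NP-hard already in $\mathbb{R}^3$, and they turned to greedy methods. Their theorem does not say how much is lost for learning, since an efficient method might predict just as well from the same data without finding a small tree. We show that, under a standard hardness assumption, a great deal is lost.

### 1.1 Being Frugal is Hard

Fixed dimensions give some grounds for hope. For axis-parallel trees, dynamic programming over boxes finds an optimal tree in polynomial time (see [22]). For a polytope with noise-free labels, greedy set cover learns from a nearly linear number of examples [6]. The strong negative results on approximating linear trees [18], learning Boolean trees [28], and learning halfspaces with Massart noise [15] all let the dimension grow.

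Our main result, Theorem 3.1, is that under the sparse LPN assumption every efficient learner needs $k^{\Omega(d/\log d)}$ examples. It holds for every sufficiently large fixed $d$, at an accuracy $\varepsilon=1/\mathrm{polylog}\,k$ for which $k\,\mathrm{polylog}\,k$ examples contain enough information. Thus the exponent is $1$ in every dimension for an unbounded learner, while it grows almost linearly with $d$ for an efficient one. Theorem 4.1 is an unconditional version for statistical-query algorithms, with constant $\varepsilon$.

Gaps between efficient and unrestricted sample complexity were first shown for specially designed classes [14, 25]. Closest to our work are the reductions from random constraint satisfaction to agnostic learning by Daniely, Linial, and Shalev-Shwartz [11] and by Daniely and Shalev-Shwartz [12]. In agnostic learning the labels need only be correlated with a simple classifier. Our labels must be generated by the tree, and we know of no earlier bound of this kind in fixed dimensions.

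This requirement is the main difficulty. In a list of tests, the first test that leads to a biased leaf is itself correlated with the label. We make that bias too small to detect, and arrange for it to cancel the correlations of later leaves with larger biases. This is the mechanism of Beigel's ODD-MAX-BIT function [5]. Section 2 runs it for logarithmically many rounds inside a constant number of coordinates. It then uses secret sharing so that each test reads $O(\log d)$ coordinates, although the label is nearly independent of any $\Omega(d)$ of them. Section 3 produces the resulting examples from noisy linear equations.

### 1.2 Greed is Nearly the Best One Can Do

Geometric concepts in fixed dimensions have long been known to be learnable from polynomially many examples, with an exponent that depends on $d$ [9]. In Section 5 we record that the orthogonal greedy method [4], applied to cells of constant complexity, learns our trees from $\tilde O(k^{\lfloor d/2\rfloor+1}/\varepsilon^8)$ examples. That argument is standard. Its role is to show that, under our assumption, no efficient method improves on the greedy exponent by more than a factor of $O(\log d)$.

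## 2 Hiding a Tree from Partial Views

Fix an integer $r$ and a constant $\theta\in(0,1/2]$. An example will consist of $r$ *slots*, each occupying two dimensions. Call a set $T\subseteq[r]$ *light* if $|T|\le(1-\theta)r$, and *heavy* otherwise. The parameter $n$ tends to infinity while $r$ and $\theta$ stay fixed. Put

$$t=65r^2,\qquad N=t^2+t,\qquad L=\lceil 2r\log_2 n\rceil,\qquad \Gamma=\{0,1,\dots,2L\},\qquad Z=|\Gamma|^N .$$

Thus $N$ is a constant and $Z=\mathrm{polylog}\,n$.

### 2.1 A List with Small Marginals

We regard a real function $\rho$ on $\Gamma^N$ as a signed measure, with norm $\|\rho\|=\sum_u|\rho(u)|$. We write $\rho\equiv\rho'$ if the two have the same marginal on every set of at most $r$ positions. Let $\max u$ be the largest symbol of the string $u$, and put

$$\beta_z=(-1)^z\,2^{-\lceil z/2\rceil}\qquad(z\in\Gamma).$$

**Lemma 2.1:** *There is a rational weight function $\omega:\Gamma^N\to[1,17Z]$ with $\omega(0)=2Z$, computable in time polynomial in $L$, such that*

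$$\psi(u)=\beta_{\max u}\,\omega(u)$$

*satisfies $\psi\equiv\rho$ for some $\rho$ with $\|\rho\|\le 2Z\cdot2^{-L}$.*

**Proof:** We begin with an interpolation formula of the kind used in dual polynomials for OR [27]. Let $e_0=1$ and $e_i=65i^2$ for $1\le i\le r$. Every polynomial $P$ of degree at most $r$ satisfies

$$P(0)=\sum_{i=0}^r c_iP(e_i),\qquad c_i=\prod_{j\ne i}\frac{e_j}{e_j-e_i}.$$

Here $c_0>0$, and for $i\ge1$,

$$|c_i|=\frac1{65i^2-1}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac1{32i^2}.$$

Hence $\sum_{i\ge1}|c_i|\le1/16$. Since $\sum_i c_i=1$, we also have $\sum_{i\ge0}|c_i|\le2$.

Now take a string $u$, a set $I$ of positions, and a symbol $z$. Let $\mu_e$ be the distribution obtained by overwriting a random $e$-subset of $I$ with $z$. The probability of any pattern on at most $r$ positions is a polynomial in $e$ of degree at most $r$. So for every positive integer $b$ with $bt\le|I|$, the unit mass $\mu_0$ at $u$ satisfies

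$$\mu_0\equiv\sum_{i=0}^r c_i\,\mu_{be_i}. \tag{1}$$

Call a string *roomy* if it has at least $t$ zeros. Applying (1) string by string gives two operations.

*Erasure.* A string that is not roomy has more than $t^2$ nonzero positions. Take these as $I$, with $z=0$ and $b=t$. All strings on the right of (1) are then roomy. Thus every $\rho$ is equivalent to a measure on roomy strings that has norm at most $2\|\rho\|$ and uses no new nonzero symbols.

*Insertion.* Let $\rho\ge0$ be supported on roomy strings whose symbols are all smaller than $z$. Take $I$ to be $t$ zero positions, take $b=1$, and separate the term $i=0$. We obtain $\rho\equiv Y+E$, where $Y\ge0$, both $Y$ and $E$ are supported on $R_z=\{u:\max u=z\}$, and

$$\|Y\|\le2\|\rho\|,\qquad\|E\|\le\|\rho\|/16 .$$

We define $\omega$ in $L$ rounds. After round $\ell$, the restriction of $\psi$ to $R_0\cup\dots\cup R_{2\ell}$ will be equivalent to a measure $\rho_\ell$ on the same set with $\|\rho_\ell\|\le2Z\cdot2^{-\ell}$. Setting $\omega(0)=2Z$ achieves this for $\ell=0$.

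In round $\ell$, apply erasure to $\rho_{\ell-1}$ and split the result into its positive and negative parts, $\rho^+-\rho^-$. Their norms add up to at most $8Z\cdot2^{-\ell}$. Insert the symbol $2\ell-1$ into $\rho^+$ and the symbol $2\ell$ into $\rho^-$, obtaining $\rho^\pm\equiv Y^\pm+E^\pm$. Set

$$\omega=1+2^\ell Y^+\ \text{ on }R_{2\ell-1},\qquad \omega=1+2^\ell Y^-\ \text{ on }R_{2\ell}.$$

These weights lie in $[1,1+16Z]$. Since $\beta_{2\ell-1}=-2^{-\ell}$ and $\beta_{2\ell}=2^{-\ell}$, the new part of $\psi$ cancels $Y^+-Y^-$. What remains is

$$\rho_\ell=E^+-E^-+2^{-\ell}\left(\mathbf 1_{R_{2\ell}}-\mathbf 1_{R_{2\ell-1}}\right).$$

Its norm is at most $(Z/2+Z)2^{-\ell}$, as required. □

Erasure is what keeps the string length $N$ independent of the number of rounds. A related step, which removes mass from strings with many nonzero entries, is used in [10].

### 2.2 Sharing the List among the Slots

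A string has $\Theta(r^4)$ positions, and we have only $r$ slots. We therefore split each symbol into additive shares, held by a small set of slots. The link between secret sharing and matching marginals is developed in [7]. The goal of making narrow tests withstand wide views is also that of Sherstov's work on DNF formulas [26]. Large alphabets allow us a short construction.

**Lemma 2.2:** *Let $w=\lceil\theta^{-1}\ln(2N)\rceil$. There are nonempty sets $Q_1,\dots,Q_N\subseteq[r]$, each of size at most $w$, such that every light set contains $Q_a$ for at most $r$ indices $a$.*

**Proof:** Form each $Q_a$ from $w$ independent uniform elements of $[r]$. A given light set contains $Q_a$ with probability at most $(1-\theta)^w\le1/(2N)$. It therefore contains $r+1$ of the sets with probability at most $\binom N{r+1}(2N)^{-(r+1)}\le2^{-(r+1)}$. There are at most $2^r$ light sets. □

Fix such sets. Let $\lambda:\mathbb{Z}_H\to\Gamma$ be a surjection, and write $p(z)=|\lambda^{-1}(z)|/H$. Slot $j$ holds a *record* $v_j\in\mathbb{Z}_H^N$. The records $v=(v_1,\dots,v_r)$ determine a string $u=u(v)$ and a number $\Psi(v)$ by

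$$u_a=\lambda\Big(\sum_{j\in Q_a}v_{j,a}\Big),\qquad \Psi(v)=\frac{\psi(u)}{Z\prod_{a=1}^N p(u_a)} .$$

**Lemma 2.3:** *Let $v$ be uniform and put $\delta=2H^r2^{-L}$. Then $\mathbb{E}|\Psi|\ge2$, and $|\mathbb{E}[\Psi\mid v_T]|\le\delta$ for every light $T$ and every value of $v_T=(v_j)_{j\in T}$.*

**Proof:** The symbols $u_a$ are independent with law $p$, so $\mathbb{E}|\Psi|=\|\psi\|/Z\ge2$.

Let $A=\{a:Q_a\subseteq T\}$, so that $|A|\le r$. Given $v_T$, the symbols $u_a$ with $a\in A$ are fixed. Every other symbol has an unexposed share of its own, so these symbols remain independent with law $p$. Hence

$$\mathbb{E}[\Psi\mid v_T]=\frac{1}{Z\prod_{a\in A}p(u_a)}\sum_{u':\,u'_A=u_A}\psi(u').$$

The sum has absolute value at most $2Z\cdot2^{-L}$ by Lemma 2.1, and each $p(u_a)$ is at least $1/H$. □

We will always have $H=\mathrm{polylog}\,n$, so that $\delta\le n^{-r}$ for large $n$.

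### 2.3 From Slots to Hyperplanes

Identify a tuple $x\in[M]^r$ with the point $(x_1,x_1^2,\dots,x_r,x_r^2)\in\mathbb{R}^{2r}$.

**Lemma 2.4:** *Suppose that, in each slot $j$, every value $x_j\in[M]$ either is declared* void *or is assigned a record $v_j$. Let $F(x)$ be $0$ if some slot is void, and otherwise a number in $[-1,1]$ that depends only on $\max u(v)$. Then $F$ is computed by a class-probability tree with at most $(rM+1)^w$ nodes.*

**Proof:** We compute $F$ by a list of rules, each with a condition of the form "$x_j=b_j$ for all $j\in Q$," where $|Q|\le w$. The first rules detect void values. Then, for $z=2L,2L-1,\dots,1$ in turn, we list all assignments to each $Q_a$ that make $u_a=z$. If no rule applies, then $\max u=0$.

After repeated conditions are deleted, at most $(rM+1)^w$ rules remain. Each condition is equivalent to

$$\sum_{j\in Q}\left(x_j^2-2b_jx_j+b_j^2\right)<\tfrac12,$$

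which is a hyperplane test in $\mathbb{R}^{2r}$. □

In dimension $d$ we take $r=\lfloor d/2\rfloor$, adding a zero coordinate if $d$ is odd. We will always have $M=n\,\mathrm{polylog}\,n$. So for large $n$ the tree has at most

$$k=n^{w+1}\ \text{ nodes},\qquad\text{where } w=O(\theta^{-1}\log d). \tag{2}$$

## 3 Efficient Learners Need Many Examples

Our starting point is the following problem.

> SPARSE-LPN$(r,q,n_0)$. We are given independent pairs $(A,b)$, where $A$ is uniform among the vectors of $\mathbb{F}_q^{n_0}$ with exactly $r$ nonzero entries. In the *random* case, $b$ is uniform and independent of $A$. In the *planted* case, a uniform secret $s\in\mathbb{F}_q^{n_0}$ is chosen once, and $b=\langle A,s\rangle+e$. The noise $e$ is set to zero with probability $1/2$ and is uniform otherwise. Decide which case holds.

**Sparse LPN assumption:** *There is a constant $\gamma\in(0,1/2)$ with the following property. For every sufficiently large constant $r$ and every efficiently computable sequence of primes $q\le\mathrm{polylog}\,n_0$, no randomized polynomial-time algorithm that is given $n_0^{\gamma r}$ pairs distinguishes the two cases with advantage $1/2$ for all large $n_0$.*

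The binary problem goes back to Alekhnovich [1], and versions over larger fields are used in cryptography [2, 13]. Known polynomial-time attacks need about $n_0^{r/2}$ equations, and there are supporting low-degree and sum-of-squares lower bounds over general fields [3, 23]. We need only some positive $\gamma$.

**Theorem 3.1:** *Under the sparse LPN assumption, there is a constant $c>0$ such that the following holds for every sufficiently large $d$ and some $C=C(d)$. No efficient learner for $k$-node class-probability trees in $\mathbb{R}^d$ achieves excess error $(\log k)^{-C}$ from $k^{cd/\log d}$ examples for all large $k$.*

**Proof:** Put $r=\lfloor d/2\rfloor$, $\theta=\gamma/3$, and $n=\lfloor n_0/r\rfloor-1$. Take $d$ large enough that the assumption applies and $\theta r\ge1$. In Section 2.2, let $H=|\Gamma|$ and let $\lambda$ be the identity. Then $\Psi(v)=\psi(u(v))$, so $|\Psi|\le17Z$. There are $Z$ possible records, which we number $0,\dots,Z-1$, starting with the zero record. Let $q$ be the least prime exceeding $51Z^{r+1}$. Note that $q=\mathrm{polylog}\,n$.

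For each secret $s$ we will define a distribution $D_s$ that is generated by a small tree. We will then sample from it, up to a negligible error, using only the noisy equations.

*The distribution.* Among the $n_0$ variables, choose disjoint blocks $I_1,\dots,I_r$ of size $n$ and $r$ further variables $o_1,\dots,o_r$. A value of slot $j$ is a triple

$$x_j=(i_j,\xi_j,h_j)\in I_j\times\mathbb{F}_q^*\times\mathbb{F}_q .$$

We number these $M=nq(q-1)$ triples independently of $s$. The *hidden value* of the slot is

$$\sigma_j=\xi_js_{i_j}+h_j .$$

For every $s$, a uniform $x$ gives a uniform $\sigma\in\mathbb{F}_q^r$.

Slot $j$ holds the record $v_j\in\{0,\dots,Z-1\}$ if $\sigma_j=v_jZ^{j-1}$, and it is void if there is no such record. We regard $\Psi$ as a function of $\sigma$, equal to zero when some slot is void. When no slot is void, the records are the base-$Z$ digits of $\sigma_1+\dots+\sigma_r$. This lets a single linear equation impose the weights $\omega$, as follows.

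Define a probability distribution $\nu$ on $\mathbb{F}_q$. If $0\le z<Z^r$ has digits $v$, let

$$\nu(z)=\frac{3\,(\omega(u(v))-1)}{q}.$$

These masses total at most $51Z^{r+1}/q<1$. Put the remaining mass on $q-1$. Now set

$$P(\sigma)=\frac34+\frac q4\,\nu(\sigma_1+\dots+\sigma_r),\qquad \kappa=\frac{q-1}{136Zq^r}.$$

Let $D_s$ have density

$$P(\sigma)+y\,\kappa\Psi(\sigma) \tag{3}$$

with respect to the uniform distribution on pairs $(x,y)$. This is a density, because $P$ has mean $1$ and $\kappa|\Psi|\le1/8<P$.

Under $D_s$ we have $F(x)=\mathbb{E}[y\mid x]=\kappa\Psi/P$. This is zero if some slot is void. Otherwise $P=\frac34\omega(u)$, so the weights cancel and

$$F(x)=\tfrac43\,\kappa\,\beta_{\max u}.$$

By Lemma 2.4, $D_s$ is generated by a tree with at most $k=n^{w+1}$ nodes. The value $\sigma=0$ has $\Psi=2Z$, so $\mathbb{E}_{D_s}|F|\ge2Z\kappa q^{-r}\ge4q^{-2r}$. Therefore

$$\mathrm{opt}\le\tfrac12-2q^{-2r}. \tag{4}$$

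*Reading one linear form.* Suppose for now that we are in the planted case and know $s_{o_1},\dots,s_{o_r}$. Let $\alpha\in\mathbb{F}_q^r$ have heavy support $S$. We show how to produce a uniform $x$ together with $\langle\alpha,\sigma\rangle+e$, where $e$ is independent noise as in SPARSE-LPN.

Wait for an equation $(A,b)$ whose support consists of one variable $i_j\in I_j$ for each $j\in S$ and of the variables $o_j$ for $j\notin S$. The expected wait is $\binom{n_0}r/n^{|S|}=O(n^{\theta r})$. For $j\in S$, let $\xi_j=A_{i_j}/\alpha_j$ and choose $h_j$ uniformly. For $j\notin S$, choose all of $x_j$ uniformly. Then $x$ is uniform, and

$$b'=b-\sum_{j\notin S}A_{o_j}s_{o_j}+\sum_{j\in S}\alpha_jh_j$$

equals $\langle\alpha,\sigma\rangle+e$. We call $(x,b')$ a *reading* of $\alpha$.

*Producing an example.* We run one of two procedures, each with probability $1/2$.

The first procedure supplies the weights. Take a reading $(x,b')$ of $(1,\dots,1)$, draw $z$ from $\nu$, and add $z-b'$ to $h_1$. Attach a fair coin as the label. The hidden values now sum to $z-e$, and the components of $x$ other than $h_1$ are uniform and independent of $z-e$. So the example has density

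$$\frac12+\frac q2\,\nu(\sigma_1+\dots+\sigma_r). \tag{5}$$

The second procedure supplies the biases. For $\alpha\ne0$ and uniform $\sigma$, define

$$g_\alpha(z)=\mathbb{E}[\Psi\mid\langle\alpha,\sigma\rangle=z]-\mathbb{E}\Psi .$$

This function does not depend on $s$. It has mean zero over $\mathbb{F}_q$, and $|g_\alpha|\le34Z$. The function $g_\alpha(\langle\alpha,\sigma\rangle)$ is the part of the Fourier expansion of $\Psi$ on the nonzero multiples of $\alpha$. Each nonzero frequency is a multiple of exactly $q-1$ vectors, so

$$\sum_{\alpha\ne0}g_\alpha(\langle\alpha,\sigma\rangle)=(q-1)\left(\Psi(\sigma)-\mathbb{E}\Psi\right). \tag{6}$$

Choose $\alpha\in\mathbb{F}_q^r$ uniformly. If its support is light, output a uniform pair $(x,y)$. Otherwise take a reading $(x,b')$ of $\alpha$, and output $x$ with a label of mean $g_\alpha(b')/(34Z)$. Uniform noise contributes zero to this mean, so the example has density

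$$1+\frac{y}{68Zq^r}\sum_{\alpha\text{ with heavy support}}g_\alpha(\langle\alpha,\sigma\rangle). \tag{7}$$

The terms of (6) that are missing from (7) are tiny. Indeed, let $T$ be light. If a slot of $T$ is void, then $\mathbb{E}[\Psi\mid\sigma_T]=0$. Otherwise this expectation is the one in Lemma 2.3, multiplied by the probability that no other slot is void. Hence $|\mathbb{E}\Psi|\le\delta$, and $|g_\alpha|\le2\delta$ whenever $\alpha$ has light support. By (6), the density (7) is within $\delta$ of $1+2y\kappa\Psi(\sigma)$.

The average of (5) and (7) is therefore within $\delta$ of (3). So our example is within total variation distance $n^{-r}$ of $D_s$. The tables of $\omega$, $\nu$, and $g_\alpha$ have polylogarithmic size and can be computed in polynomial time.

*The distinguisher.* By (2), we can choose $c>0$, depending only on $\gamma$, so that $k^{cd/\log d}\le n^{\theta r}$. Choose $C$ so that $(\log k)^{-C}\le q^{-2r}$ for large $n$. Suppose that a learner as in the theorem exists.

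For each of the $q^r$ guesses for $(s_{o_1},\dots,s_{o_r})$, do the following with fresh equations. Produce a training sample and run the learner, enforcing its time bound and that of its classifier. Then test the classifier on $n$ further examples. Answer "planted" if, for some guess, the test error is at most $\frac12-\frac12q^{-2r}$.

The expected number of equations used is $O(q^rn^{2\theta r})=o(n_0^{\gamma r})$. By Markov's inequality, we run out of equations with probability $o(1)$.

In the planted case, consider the correct guess. Its examples are jointly within distance $2n^{\theta r-r}=o(1)$ of independent draws from $D_s$. By (4), the classifier has error at most $\frac12-q^{-2r}$ with probability at least $2/3-o(1)$. By Hoeffding's inequality, it then passes the test with probability $1-o(1)$.

In the random case, $b'$ is uniform and independent of $x$ in every reading, whatever the guess. Since $g_\alpha$ has mean zero, both procedures produce a fair label independent of the point. The probability that some classifier passes is at most $q^r\exp(-nq^{-4r}/2)=o(1)$.

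We have distinguished the two cases in polynomial time with advantage at least $2/3-o(1)$, contrary to the assumption. □

The randomness of the labels can also be read as a missing feature. Add a uniform coordinate in $[0,1]$, and split each leaf by a threshold on it. This gives an ordinary, deterministic linear decision tree in $\mathbb{R}^{d+1}$ with at most $2k+1$ nodes. So Theorem 3.1 also applies to the concept classes of [17] when one coordinate is withheld from the learner.

## 4 An Unconditional Bound for Statistical Queries

A *statistical-query* learner [20] submits functions $\varphi(x,y)\in[-1,1]$ and receives their expectations, up to an adversarial error called the *tolerance*. Estimating the class frequencies on the two sides of a candidate split is an operation of this kind. In this model we need no assumption, and the hard trees are simpler.

**Theorem 4.1:** *There is a constant $c>0$ such that the following holds for every sufficiently large $d$, some constant $\varepsilon=\varepsilon(d)>0$, and all large $k$. No learner that makes at most $2^{k^{c/\log d}}$ statistical queries of tolerance $k^{-cd/\log d}$ learns $k$-node class-probability trees in $\mathbb{R}^d$ to excess error $\varepsilon$. This is so even if every leaf value is $-1$, $0$, or $1$.*

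**Proof:** Take $r=\lfloor d/2\rfloor$, $\theta=1/2$, $n=\lfloor k^{1/(w+1)}\rfloor$, and $H=4(2L+1)^2$. Let $\lambda$ give each symbol $z\ge1$ exactly $\lceil H/(4(z+1)^2)\rceil$ preimages. This uses less than half of $\mathbb{Z}_H$, and we map the rest to $0$. Thus $p(z)\ge1/(4(z+1)^2)$ for all $z$. If $\max u(v)=z$, then

$$|\Psi(v)|\le17\cdot2^{-z/2}\left(4(z+1)^2\right)^N\le B,$$

where $B\ge1$ depends only on $r$. Put $\Phi=\Psi/B$.

Let $G=\mathbb{Z}_H^N\times\mathbb{Z}_2$. The secret consists of independent uniform elements $s_{j,i}\in G$ for $j\in[r]$ and $i\in[n]$. A value of slot $j$ is a pair $(i_j,h_j)\in[n]\times G$, with hidden value $\sigma_j=s_{j,i_j}+h_j$. Write $\sigma_j=(v_j,b_j)$, and declare the slot void if $b_j=1$. Let $D_s$ have density

$$W(\sigma,y)=1+(-1)^{b_1+\dots+b_r}\left(|\Phi(v)|-1\right)+y\,\Phi(v)\,\mathbf 1[b=0]$$

with respect to the uniform distribution $U$ on pairs $(x,y)$. This function is nonnegative and has mean $1$.

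If some slot is void, the label is a fair coin. Otherwise $W=|\Phi|+y\Phi$, so the label is always $(-1)^{\max u}$. By Lemma 2.4, $D_s$ is generated by a tree of the required kind. By Lemma 2.3, $\mathbb{E}_{D_s}|F|=2^{-r}\,\mathbb{E}|\Phi|\ge2^{1-r}/B$. So $\mathrm{opt}\le\frac12-2\varepsilon$ for $\varepsilon=2^{-r-1}/B$.

The rest follows the method used for planted constraint satisfaction in [16]. Expand $W$ in the characters $\chi=\chi_1\cdots\chi_r$ of $G^r$:

$$W-1=\sum_\chi(a_\chi+y\,a'_\chi)\chi(\sigma),\qquad|a_\chi|,|a'_\chi|\le1 .$$

Let $S$ be the set of slots in which $\chi$ is nontrivial. If $S$ is light, then $a_\chi=0$ because of the parity factor, and $|a'_\chi|\le\delta$ by Lemma 2.3.

Now let $S$ be heavy, and fix a query $\varphi$. Both $\mathbb{E}_U[\varphi\chi(\sigma)]$ and $\mathbb{E}_U[y\varphi\chi(\sigma)]$ have the form

$$J(s)=n^{-|S|}\sum_{i\in[n]^S}\zeta_i\prod_{j\in S}\chi_j(s_{j,i_j}),\qquad|\zeta_i|\le1 .$$

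Let $\ell=\lfloor\sqrt n/8\rfloor$ and expand $\mathbb{E}_s|J|^{2\ell}$. A term vanishes if, in some slot, one of its $2\ell$ indices occurs exactly once. If no index occurs exactly once among $2\ell$ uniform draws from $[n]$, then at least $\ell$ draws repeat an earlier one. This has probability at most $\binom{2\ell}\ell(2\ell/n)^\ell\le n^{-\ell/2}$.

Hence $\mathbb{E}_s|J|^{2\ell}\le n^{-\ell r/4}$, and $\Pr_s[|J|>2n^{-r/8}]\le4^{-\ell}$. Summing over the $|G|^r=\mathrm{polylog}\,n$ characters gives

$$|\mathbb{E}_{D_s}\varphi-\mathbb{E}_U\varphi|\le|G|^r(4n^{-r/8}+\delta)\le n^{-r/9},$$

except with probability at most $2|G|^r4^{-\ell}$ over $s$.

Fix the learner's random choices, and answer every query by its expectation under $U$. The queries and the final classifier $f$ are then independent of $s$. Suppose there are at most $2^\ell$ queries. With probability $1-o(1)$ over $s$, all the answers are valid for tolerance $n^{-r/9}$, and so is the answer $0$ to the further query $yf(x)$. In that event $f$ has error at least $\frac12-o(1)>\mathrm{opt}+\varepsilon$. Thus for some $s$ the learner fails with probability $1-o(1)$. The stated bounds follow from (2). □

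## 5 What Greed Achieves

Call an intersection of at most $2d+1$ open or closed halfspaces a *cell*. For fixed $d$, cells cut out polynomially many subsets of a sample of size $m$, and these subsets can be listed in polynomial time.

The greedy method keeps a list of cells, initially empty. It also keeps the least-squares fit $f$ of the labels by a linear combination of their indicator functions. Given a parameter $\eta>0$, it looks for a cell $\Delta$, containing $m_\Delta$ sample points, with

$$\Big(\sum_{x_i\in \Delta}(y_i-f(x_i))\Big)^2>\eta\,m\,m_\Delta .$$

If there is such a cell, the method adds it to the list and refits. Otherwise it outputs the sign of $f$.

**Theorem 5.1:** *For fixed $d$ and a suitable $\eta$, the greedy method is an efficient learner for $k$-node class-probability trees, and it uses $\tilde O(k^{\lfloor d/2\rfloor+1}/\varepsilon^8)$ examples.*

**Proof:** Each step lowers the sum of squared errors, which is initially $m$, by more than $\eta m$. So there are at most $1/\eta$ steps.

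The sample points in a leaf of the target tree lie in a polytope that is contained in the leaf and has $O(k)$ facets. Such a polytope has a triangulation with $O(k^{\lfloor d/2\rfloor})$ faces [24], and the relative interior of each face is a cell. The sample is therefore covered by $K=O(k^{\lfloor d/2\rfloor+1})$ disjoint cells, on each of which $F$ is constant.

Regard $y$, $f$, and $F$ as vectors indexed by the sample. At termination, the Cauchy–Schwarz inequality gives

$$\langle y-f,F\rangle\le\sum_\Delta\sqrt{\eta\,m\,m_\Delta}\le m\sqrt{\eta K}.$$

Since $y-f$ is orthogonal to $f$,

$$\|y-f\|_2^2=\langle y-f,y-F\rangle+\langle y-f,F\rangle\le\tfrac12\|y-f\|_2^2+\tfrac12\|y-F\|_2^2+m\sqrt{\eta K}.$$

Take $\eta=\varepsilon^4/(16K)$. The mean squared error of $f$ on the sample then exceeds that of $F$ by at most $\varepsilon^2/2$. The same holds for the function $\bar f$ obtained by clipping $f$ to $[-1,1]$.

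Consider the squared losses of all clipped combinations of $T=\lceil1/\eta\rceil$ cells. On $h$ examples there are $h^{O(T)}$ patterns of cell membership. For each pattern, comparing a loss with a threshold is a linear condition on the $T$ coefficients, which gives $h^{O(T)}$ outcomes. So the losses have pseudo-dimension $V=O(T\log T)$.

For a bounded class of pseudo-dimension $V$, a sample of size $\tilde O(V/\varepsilon^4)$ estimates all expectations within $\varepsilon^2/4$ with probability $9/10$ [19]. Hoeffding's inequality does the same for the loss of $F$. When both estimates hold,

$$\mathbb{E}(\bar f-F)^2=\mathbb{E}(y-\bar f)^2-\mathbb{E}(y-F)^2\le\varepsilon^2 .$$

The excess error of the sign of $f$ is at most $\mathbb{E}|\bar f-F|\le\varepsilon$. □

## 6 What Remains Open

Under the sparse LPN assumption, the best exponent of $k$ for an efficient learner with polynomial dependence on $1/\varepsilon$ lies between $\Omega(d/\log d)$ and $\lfloor d/2\rfloor+1$. We do not know whether the logarithm is necessary. Our bounds require a large constant $d$, and they say nothing about $d=3$.

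Both lower bounds also depend on leaves with random labels. We leave open whether noise-free trees can be learned efficiently from a number of examples whose exponent is independent of the dimension.
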